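# Near-Tight Communication Bounds for High-Dimensional Distributed Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of bits needed to solve $k$-sparse least-squares regression with $d$ features to within a factor $1+\varepsilon$, when the rows are split arbitrarily among $L$ nodes connected to a central node. Running the optimal centralized sketch at every node costs about $Ldk/\varepsilon^2$ bits. We show that $\widetilde O(dk/\varepsilon^2+L)$ bits suffice if the central node can broadcast, however heterogeneous the data. With private links only, $\widetilde O(dk/\varepsilon^2+dk\sqrt L/\varepsilon+Ld)$ bits suffice. Both protocols use shared randomness and logarithmically many rounds. Their cost depends polylogarithmically on a sparse condition number, and the central computation is exponential in $k$. We prove lower bounds for polynomially conditioned inputs when $k$, $1/\varepsilon$ and $d/\max\{k/\varepsilon^2,k^3\}$ exceed an absolute constant. In this regime, up to logarithmic factors, the broadcast protocol is optimal, the private-link protocol is optimal for fixed $\varepsilon$, and no one-round protocol improves on the baseline. For the LASSO, the broadcast protocol builds a sketch of the centralized size with no heterogeneity factor in its communication cost.

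## I. Introduction

Given $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$ and an integer $1\le k\le d$, sparse linear regression is the problem
$$
\mathrm{OPT}:=\min_{\|x\|_0\le k}\|Ax-b\|^2 .
$$
A $k$-sparse vector $\widetilde x$ is a *$(1+\varepsilon)$-solution* if $\|A\widetilde x-b\|^2\le(1+\varepsilon)\mathrm{OPT}$. The usual convex surrogate is the LASSO, which minimizes $F(x):=\|Ax-b\|^2+\lambda\|x\|_1$.

At a single site, the data can be replaced by a sketch with $O(k\log(ed/k)/\varepsilon^2)$ rows [2], that is, by about $dk/\varepsilon^2$ numbers. In sensor networks and federated systems, the rows are instead held by $L$ nodes, and a central node must produce the solution. Different nodes may be informative about entirely different sparse vectors. A node cannot tell from its own rows which of these vectors matter.

We ask how much this division of the data adds to the cost of one sketch. The answer depends on the feedback available from the central node, which may be a broadcast, private messages, or nothing.

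### A. Existing Work and Research Question

Three approaches are closest to ours.

*The centralized sketch, run at every node.* Mai et al. [2] determined the optimal number of rows of an oblivious sketch for sparse regression. They also gave a LASSO sketch with $O(\log d/(\varepsilon^2\lambda^2))$ rows. These sketches are linear, so the nodes can send their contributions separately. Doing so multiplies the cost by $L$.

*Block-diagonal sketches.* Local sketches of unequal sizes were studied in [3], [4]. Shashank, Chakraborty and Kar [1], whose paper is our starting point, asked whether a LASSO sketch of the centralized size can be built with communication sublinear in $L$. They replaced the factor $L$ by
$$
\nu=\frac{\sum_\ell\|[A_\ell,b_\ell]\|_{\rm op}^2}{\|[A,b]\|_{\rm op}^2},
$$
where $[A_\ell,b_\ell]$ is the block at node $\ell$. For heterogeneous data, $\nu$ can equal $L$.

*Distributed row sampling.* For unconstrained least squares, leverage-score sampling removes the product of $L$ and the sketch size. At constant accuracy, $\widetilde O(Ld+d^2)$ numbers suffice over private links [6], and this is nearly optimal [5]. The $d^2$ term forfeits the benefit of sparsity. Row sampling cannot recover that benefit, since preserving even $1$-sparse vectors can require $d$ rows [2, Thm. 6].

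To our knowledge, the best previous worst-case bound for sparse regression at constant accuracy is thus $\widetilde O(\min\{Ldk,\ Ld+d^2\})$ over private links. With broadcast, the term $Ld$ becomes $L$ [5]. This leads to the following question.

> *(Q) For an arbitrary partition of the rows, can sparse regression be solved with total communication close to the size of one centralized sketch? When it cannot, what is the correct dependence on $L$?*

### B. Contributions

The regression bounds below assume columns of norm at most $1$ and a sparse eigenvalue at least $\mu$ (Section II-A). The upper bounds are polylogarithmic in $1/\mu$. The lower bounds assume that $1/\mu$ is at least a fixed polynomial in $dL/\varepsilon$, that $k,1/\varepsilon\ge C$, and that $d\ge C\max\{k/\varepsilon^2,k^3\}$. Logarithmic factors are omitted.

| Feedback | Upper bound | Lower bound |
|---|---|---|
| Broadcast | $dk/\varepsilon^2+L$ | $dk/\varepsilon^2+L$ |
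| Private links | $dk/\varepsilon^2+dk\sqrt L/\varepsilon+Ld$ | $dk/\varepsilon^2+dk\sqrt L+Ld$ |
| None (one round) | $Ldk/\varepsilon^2$, from [2] | $Ldk/\varepsilon^2$ |

1. *Centralized cost with broadcast.* We introduce a nonlinear *counting sketch*, whose total length is governed by a squared Frobenius norm (Lemma 8). After a preconditioning step, it gives a distributed Johnson–Lindenstrauss theorem for any finite set of queries (Theorem 4). Sparse regression is a special case (Theorem 5).

2. *A square-root law for private links.* Sending the preconditioner to every node would restore the factor $L$. We show that a random part of it suffices for each node, because the missing part can be recovered from a short linear sketch.

3. *Lower bounds.* The first two lower bounds in the table hold for arbitrary randomized protocols with any number of rounds (Theorem 7). They apply to finding one solution, and therefore also to building a sketch.

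4. *The LASSO without heterogeneity.* With broadcast, $O(\log(d/\lambda))$ rounds and $\widetilde O(d/(\varepsilon^2\lambda^2)+L)$ bits produce a LASSO sketch of the centralized size for every partition (Corollary 6). This answers the question of [1] without the factor $\nu$, at the price of interaction and exponential central computation.

### C. Related Work

*Tools.* Volumetric spanners are due to Hazan and Karnin [7]. We use the version in [8]; see [9] for other uses in sketching. Refining a coarse approximation in logarithmically many stages follows [10], [11].

The counting sketch combines squared-norm row sampling [12], heavy-tailed random precisions as in precision sampling [13], and simulation of a noisy channel with shared randomness [14]. Single-site sketches of quadratic forms are studied in [15]. We also use a perceptron covering argument [16], Lepski's selection rule [17], and the transfer principle of [18].

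In the lower bounds, sparsity encodes discrete choices, as it does in hardness proofs [19]. Summing two-party bounds over links is in the spirit of [20].

*Statistical models.* Communication bounds for sparse estimation and learning from random samples appear in [21], [22]. Our inputs are worst-case, and our guarantee concerns the objective on the given data.

### D. Organization

Section II gives the model, the results we rely on, and the main theorems. Section III contains the proofs, and Section IV concludes. The Appendix proves the sampling lemma used for private links.

### E. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $[m]=\{1,\dots,m\}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. A *Gaussian sketch with $t$ rows* has independent $\mathcal N(0,1/t)$ entries. The symbols $\widetilde O$ and $\widetilde\Omega$ hide factors polylogarithmic in $d,L,1/\varepsilon,1/\mu$, and in $h$ or $1/\lambda$ where these occur. No communication bound depends on $n$.

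## II. Problem Setup and Main Results

### A. Problem Setup and Key Assumptions

**Problem Setup.** Let $M=[A,b]$, and let node $\ell\in[L]$, $L\ge2$, hold the row block $M_\ell$. The central node has no input and produces the output. All parties know the parameters and share randomness. Messages are self-delimiting bit strings, and a node speaks when the central node calls on it. The *cost* of a protocol is the largest expected total number of bits over admissible inputs. We consider three models.

- With *private links*, the central node exchanges messages with individual nodes. Both directions are charged.
- With *broadcast*, it may also address all nodes at once. Such a message is charged once, as in [1].
- In *one round*, every node sends one message and receives nothing.

**Key Assumptions.** Let $\varepsilon,\mu\in(0,1/2]$.

- **A1.** Every column of $M$ has norm at most $1$.
- **A2.** $\|Mz\|^2\ge\mu\|z\|^2$ for every $(k+1)$-sparse $z$.

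A1 is weaker than the normalization $\|A\|_{\rm op},\|b\|\le1$ used in [1]. A2 is needed only to turn an additive error of order $\mu$ into a relative error.

We call $B$ a *$(k,\varepsilon,\mu)$-embedding* of $M$ if
$$
\big|\|Bz\|^2-\|Mz\|^2\big|\le\varepsilon\big(\|Mz\|^2+\mu\|z\|^2\big)\quad\text{for all $(k+1)$-sparse } z. \tag{1}
$$

### B. Existing Results

**Lemma 1 (Gaussian sketches).** *Let $S$ be a Gaussian sketch with $t$ rows, and let $s>0$.*

*(i) For fixed $y$, $\|Sy\|\le(1+\sqrt{2s/t})\|y\|$ except with probability $e^{-s}$. Also, $\frac12\|y\|^2\le\|Sy\|^2\le2\|y\|^2$ except with probability $2e^{-ct}$.*

*(ii) ([23]) If $V$ has $m$ columns of norm at most $1$, then, except with probability $2e^{-s}$,*
$$
\big|\|SV\Delta\|-\|V\Delta\|\big|\le C\sqrt{(s+\log 2m)/t}\,\|\Delta\|_1\quad\text{for all }\Delta .
$$

*(iii) ([2, Thm. 7]) If $t\ge Ck\log(ed/k)/\varepsilon^2$, then $SM$ is a $(k,\varepsilon,0)$-embedding of $M$ with probability at least $0.99$.*

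Part (i) is standard Gaussian concentration. Part (ii) is the convex hull distortion property that [1] calls Condition C1.

**Lemma 2 (Volumetric spanner [8, Thm. 3.6]).** *Every finite $\mathcal Z\subset\mathbb R^{d+1}$ contains $N\le3(d+1)$ vectors, forming a matrix $X$, such that each $z\in\mathcal Z$ equals $Xc$ for some $c$ with $\|c\|\le1$.*

Let $\zeta$ be the distribution on $\{0,1\}^2$ with masses $\frac12,\frac14,\frac14$ at $(0,0),(0,1),(1,0)$.

**Lemma 3 (Set disjointness).**

*(i) ([24]) Suppose that a two-party protocol computes $\langle X,Y\rangle$ with error at most $0.1$ on every pair $X,Y\in\{0,1\}^N$ with $\langle X,Y\rangle\le1$. Then its expected length under $\zeta^N$ is $\Omega(N)$.*

*(ii) ([25, Thm. 1.1]) If $L=\Omega(\log N)$, then deciding with bounded error whether $L$ subsets of $[N]$ have a common element requires $\Omega(LN)$ bits in the worst case, over private links with private randomness.*

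Part (i) is the conditional information bound of [24]. Its proof uses only inputs with at most one common element, and information cost is at most expected length.

### C. Baseline: The Centralized Sketch at Every Node

Write $S=[S_1,\dots,S_L]$ for the sketch in Lemma 1(iii). Node $\ell$ sends $S_\ell M_\ell$, rounded to $O(\log(dL/(\varepsilon\mu)))$ bits per entry, and the central node adds the messages. Under A1 and A2, this solves sparse regression in one round with $\widetilde O(Ldk/\varepsilon^2)$ bits.

### D. Main Results

#### 1) Distributed Norm Estimation

The basic result makes no reference to sparsity.

**Theorem 4.** *Assume A1. Let $\mathcal T\subset\mathbb R^{d+1}$ be a finite set of unit vectors known to all parties, and let $h=\log(3|\mathcal T|)$. In $O(\log(d/\mu))$ rounds, the central node can compute numbers $Q(z)$ that satisfy, with probability at least $0.9$,*
$$
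\big|Q(z)-\|Mz\|^2\big|\le\varepsilon\big(\|Mz\|^2+\mu\big)\quad\text{for all }z\in\mathcal T. \tag{2}
$$
*The cost is*

*(i) $\widetilde O(dh/\varepsilon^2+L)$ with broadcast;*

*(ii) $\widetilde O\big(dh/\varepsilon^2+dh\sqrt L/\varepsilon+L(d+h)\big)$ with private links.*

Both protocols repeat one step. In a *refinement with accuracy $\varepsilon$*, the central node holds a set $\mathcal Z$ of rescaled elements of $\mathcal T$, all satisfying $\|Mz\|\le1$. It must estimate every $\|Mz\|^2$, $z\in\mathcal Z$, to within $\varepsilon$. The other nodes do not know the scalings.

> **Algorithm 1: Distributed norm estimation.**
>
> 1. For every $z\in\mathcal T$, let $U(z)$ be the least power of two that is at least $d+1$.
> 2. Repeat $\lceil\log_2(2(d+1)/\mu)\rceil$ times: refine $\mathcal Z=\{z/\sqrt{U(z)}\}$ with accuracy $1/8$, and halve $U(z)$ whenever $U(z)>\mu$ and the estimate for $z$ is at most $3/8$.
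> 3. Refine once more, with accuracy $\varepsilon/4$. Return $U(z)$ times the estimate for $z$.

#### 2) Sparse Regression and the LASSO

**Theorem 5.** *Assume A1. In $O(\log(d/\mu))$ rounds and with probability at least $0.9$, the central node can compute a $(k,\varepsilon,\mu)$-embedding of $M$ with $O(k\log(ed/k)/\varepsilon^2)$ rows. If A2 also holds, it can compute a $(1+\varepsilon)$-solution. The cost is*
$$
\widetilde O\Big(\frac{dk}{\varepsilon^2}+L\Big)\ \text{ with broadcast},\qquad
\widetilde O\Big(\frac{dk}{\varepsilon^2}+\frac{dk\sqrt L}{\varepsilon}+Ld\Big)\ \text{ with private links}.
$$

**Corollary 6.** *Assume A1, and let $\lambda\in(0,1)$. In $O(\log(2d/\lambda))$ rounds and with probability at least $0.9$, the central node can compute a sketch with $O(\log(2d)/(\varepsilon^2\lambda^2))$ rows, and from it a vector $\widetilde x$ with $F(\widetilde x)\le(1+\varepsilon)\min F$. The costs are those of Theorem 5 with $\lambda^{-2}$ in place of $k$.*

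#### 3) Lower Bounds

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $k\ge C$, $\varepsilon\le1/C$, $d\ge Ck/\varepsilon^2$ and $\mu\le(dL/\varepsilon)^{-C}$. Suppose that a protocol returns a $(1+\varepsilon)$-solution with probability at least $0.9$ on every input satisfying A1 and A2. Then its cost is*

*(i) $\Omega(dk/\varepsilon^2+L)$ with broadcast;*

*(ii) $\widetilde\Omega(dk/\varepsilon^2+dk\sqrt L+Ld)$ with private links, provided also that $d\ge Ck^3$;*

*(iii) $\Omega(Ldk/\varepsilon^2)$ in one round, even if all nodes know $b$.*

### E. Discussion of the Main Results

Take $\mu=(dL/\varepsilon)^{-C}$ in the regime of Theorem 7. The broadcast and one-round complexities are then determined up to logarithmic factors.

With private links, the bounds match for fixed $\varepsilon$, where the complexity is $dk\sqrt L+Ld$ up to logarithmic factors. They also match for every $\varepsilon$ when $L\le\varepsilon^{-2}$ or $L\ge k^2/\varepsilon^2$. Between these values, a gap of at most a further factor $1/\varepsilon$ remains. The complexity $Ld+d^2$ of unconstrained least squares has no term analogous to $dk\sqrt L$.

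Theorem 7 concerns the sparsity-constrained problem. We do not claim that Corollary 6 is optimal for the LASSO.

### F. Computation Cost

The nodes only multiply matrices, sample rows and take Gaussian projections. The central node examines every element of $\mathcal T$, and for Theorem 5 this set has size $(d/(\varepsilon\mu))^{O(k)}$. Sparse regression is NP-hard already at one site [19]. For the LASSO, however, the exponential work is a real disadvantage relative to [1].

## III. Proofs of the Main Results

### A. Proof Outline

1. Section III-B constructs the counting sketch.
2. Section III-C combines it with a spanner to implement a refinement with broadcast.
3. Section III-D implements a refinement with private links.
4. Section III-E derives Theorems 4 and 5 and Corollary 6.
5. Section III-F proves Theorem 7.

For the upper bounds, set
$$
\Lambda=C_0\log\frac{2dLh}{\varepsilon\mu},\qquad H=h+\Lambda ,
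$$
where $C_0$ is a large absolute constant. An element of $\mathcal Z$ can be named with $O(H)$ bits, and $|\mathcal Z|e^{-H}\le e^{-\Lambda}$.

A quantity is *polynomially bounded* if it is at most a fixed polynomial in $d,L,H,1/\varepsilon,1/\mu$. It is *negligible* if it is at most such a polynomial times $e^{-\Lambda}$. Increasing $C_0$ makes negligible quantities smaller than any fixed inverse polynomial. We first describe the protocols with real numbers, and treat rounding in Section III-E.

### B. The Counting Sketch

**Lemma 8.** *Let node $\ell$ hold a matrix $W_\ell$, with $\sum_\ell\|W_\ell\|_F^2\le\Phi$, and let $R\ge1$. Suppose that $\Phi$, $R$ and the numbers of columns are polynomially bounded. The nodes can send one message each, of total expected length $\widetilde O(L+\Phi R^2H/\varepsilon^2)$, with the following property. For any fixed vectors $c_\ell$ such that*
$$
\|c_\ell\|\le R,\qquad q:=\sum_\ell\|W_\ell c_\ell\|^2\le6,
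$$
*the central node can estimate $q$ to within $\varepsilon$, except with probability $2e^{-H}$.*

*Proof.* Multiply $W_\ell$ by $R$ and divide $c_\ell$ by $R$. Append a zero column to $W_\ell$, and a coordinate to $c_\ell$ that makes it a unit vector. It thus suffices to treat $R=1$ and $\|c_\ell\|=1$.

*Step 1: sampling.* Each nonzero row $v$ independently generates a Poisson number of samples with mean $\beta\|v\|^2$, where $\beta$ is chosen below. Each sample draws an amplitude $\alpha$ with density $2\alpha^{-3}$ on $[1,\infty)$, and is discarded if $\alpha>e^\Lambda$. For a retained sample, the node conveys a vector
$$
w\sim\mathcal N(\alpha\bar v,I),\qquad\bar v=v/\|v\|.
$$

*Step 2: conveying a sample.* Take a fresh shared sequence $g_1,g_2,\dots$ of standard Gaussian vectors. The node computes $\xi_j=\langle g_j,\bar v\rangle$ and sets $a=\alpha+\xi_0$, where $\xi_0$ is an independent standard Gaussian. Let $J\ge2$ be the least integer with $\sum_{j=1}^J\xi_j^2\ge a^2$.

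As a function of $a$ and the $\xi_j$, the node chooses a unit vector $u\in\mathbb R^J$ with $\sum_{j=1}^Ju_j\xi_j=a$. It sends $u$, and the central node forms $w=\sum_ju_jg_j$.

The component of $w$ along $\bar v$ is $a$. The components of the $g_j$ orthogonal to $\bar v$ are independent of $(\alpha,a,J,u)$. Since $\|u\|=1$, their combination is an independent standard Gaussian vector in $\bar v^\perp$. Hence $w$ has the required law.

Since $\mathbb P(\xi_j^2\ge1)>1/4$, we have $\mathbb E[J\mid a]\le2+4\lceil a^2\rceil$. Also,
$$
\int_1^{e^\Lambda}\alpha^2\cdot2\alpha^{-3}\,d\alpha=2\Lambda .
$$
A sample therefore costs $O(\Lambda)$ numbers in expectation, whatever the dimension of $v$.

*Step 3: the estimator.* Put $T=1+\sqrt{2\Lambda}$ and define
$$
\psi(x)=\min\{(|x|-T)_+,1\},\qquad\bar\psi(x)=\mathbb E\,\psi(x+\xi_0),\qquad
\kappa=\int_1^\infty2x^{-3}\bar\psi(x)\,dx .
$$
For $x\ge T+1$, we have $\bar\psi(x)\ge1/2$, so $\kappa\ge c/\Lambda$. For $|x|\le1$, we have $\bar\psi(x)\le2e^{-\Lambda}$.

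Let $Z$ be the sum of $\psi(\langle w,c_\ell\rangle)$ over all retained samples, where $\ell$ is the sender. The estimate is $Z/(\beta\kappa)$.

Consider a sample from row $v$, and put $\rho=|\langle\bar v,c_\ell\rangle|\le1$. Its expected contribution is $\int_1^{e^\Lambda}2\alpha^{-3}\bar\psi(\alpha\rho)\,d\alpha$. The substitution $x=\alpha\rho$ gives
$$
\int_{1/\rho}^\infty2\alpha^{-3}\bar\psi(\alpha\rho)\,d\alpha=\kappa\rho^2,
$$
where both sides are zero if $\rho=0$. Each of these two integrals falls short of the integral over $[1,\infty)$ by at most $2e^{-\Lambda}$. Summing over rows yields
$$
|\mathbb EZ-\beta\kappa q|\le2\beta\Phi e^{-\Lambda}\le\varepsilon\beta\kappa/2 .
$$

The variable $Z$ is compound Poisson with jumps in $[0,1]$ and mean at most $7\beta\kappa$. By Bernstein's inequality, it deviates from its mean by more than $\varepsilon\beta\kappa/2$ with probability at most $2\exp(-c\varepsilon^2\beta\kappa)$. Choose $\beta=CH/(\kappa\varepsilon^2)$. The expected number of samples is at most $\beta\Phi$, which gives the stated length. ∎

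### C. Refinement with Broadcast

The central node applies Lemma 2 to $\mathcal Z$ and obtains $X=[x_1,\dots,x_N]$. Because $x_j\in\mathcal Z$,
$$
\sum_\ell\|M_\ell X\|_F^2=\sum_j\|Mx_j\|^2\le N=O(d). \tag{3}
$$

**Proposition 9.** *With broadcast, a refinement with accuracy $\varepsilon$ can be carried out with negligible failure probability and expected length $\widetilde O(dH/\varepsilon^2+L)$.*

*Proof.* Broadcast the names of the $x_j$, using $O(dH)$ bits. Apply Lemma 8 to $W_\ell=M_\ell X$, with $\Phi=N$ and $R=1$. For $z=Xc\in\mathcal Z$, take every $c_\ell$ equal to $c$, so that $q=\|Mz\|^2$. A union bound over $\mathcal Z$ completes the proof. ∎

### D. Refinement with Private Links

Each node will receive only a sample of the spanner. The error of plain importance sampling is not concentrated enough for a union bound over $\mathcal Z$. We show that it can nevertheless be corrected by a combination of the sampled columns with small $\ell_1$ norm.

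#### 1) Representation by Sampled Columns

Let $v_1,\dots,v_N$ have norm at most $1$. Let $p_1,\dots,p_N>0$ have an integer sum $m$, with $N$ and $m$ polynomially bounded. Draw a list $\mathcal I$ of $m$ independent indices, where $j$ has probability $p_j/m$. Let $V$ have columns $v_j$, $j\in\mathcal I$, counted with multiplicity.

Fix $f\in\mathbb R^N$ with $\sum_jp_jf_j^2\le1$. For a power of four $s$ with $4\le s\le e^\Lambda$, define
$$
y=\sum_jp_jf_jv_j,\qquad f^s_j=f_j\mathbf 1\{|f_j|\le s^{-1/2}\},\qquad
\mathcal D_s=\{\Delta\in\mathbb R^m:\|\Delta\|_1\le\sqrt s,\ \|\Delta\|\le1\}.
$$
Write $f^s_{\mathcal I}\in\mathbb R^m$ for the sampled entries of $f^s$. Let $\Gamma=C\Lambda$, with $C$ sufficiently large.

**Lemma 10.** *There is an event $\mathcal E$, not depending on $f$ or $s$, with probability at least $1-2e^{-\Lambda}$ and the following property. For fixed $f$ and $s$, the probability that $\mathcal E$ holds and*
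$$
\|f^s_{\mathcal I}\|\le\Gamma,\qquad\min_{\Delta\in\Gamma\mathcal D_s}\|y-V(f^s_{\mathcal I}+\Delta)\|\le\Gamma \tag{4}
$$
*fails is at most $2e^{-2s}$.*

The proof is in the Appendix. To find a correction, let $S$ be an independent Gaussian sketch with $t\le s$ rows, and set
$$
\widehat\Delta\in\operatorname*{arg\,min}_{\Delta\in\Gamma\mathcal D_s}\|Sy-SV(f^s_{\mathcal I}+\Delta)\|,\qquad a^s=f^s_{\mathcal I}+\widehat\Delta. \tag{5}
$$
If $\|a^s\|>2\Gamma$, replace $a^s$ by zero.

**Lemma 11.** *There is an event $\mathcal E'$, not depending on $f$ or $s$, whose complement has negligible probability, such that for fixed $f$ and $s$,*
$$
\mathbb P\Big(\mathcal E'\text{ and }\|y-Va^s\|>C_1\Lambda^{3/2}\sqrt{s/t}\Big)\le e^{-s},
$$
*where $C_1$ is an absolute constant.*

*Proof.* Let $\mathcal E'$ be the intersection of $\mathcal E$ with the event, supplied by Lemma 1(ii), that
$$
\|V\Delta\|\le\|SV\Delta\|+C\sqrt{\Lambda/t}\,\|\Delta\|_1\quad\text{for all }\Delta .
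$$
Suppose that (4) holds, so that $a^s$ is not replaced by zero. Let $\Delta^*$ attain the minimum in (4), with residual $r$. These are independent of $S$. By Lemma 1(i), $\|Sr\|\le3\Gamma\sqrt{s/t}$ except with probability $e^{-2s}$.

Optimality in (5) gives $\|SV(\widehat\Delta-\Delta^*)\|\le2\|Sr\|$. Also, $\|\widehat\Delta-\Delta^*\|_1\le2\Gamma\sqrt s$. On $\mathcal E'$, therefore,
$$
\|y-Va^s\|\le\Gamma+6\Gamma\sqrt{s/t}+C\Gamma\sqrt{\Lambda s/t}.
$$
The total failure probability is at most $3e^{-2s}\le e^{-s}$. ∎

#### 2) The Protocol

**Proposition 12.** *With private links, a refinement with accuracy $\varepsilon$ can be carried out in $O(1)$ rounds with negligible failure probability. Outside the failure event, its expected length is $\widetilde O(dH/\varepsilon^2+dH\sqrt L/\varepsilon+L(d+H))$.*

*Proof.* It suffices to attain error $O(\varepsilon)$. Put
$$
\theta=\varepsilon/\sqrt L,\qquad\eta=C_1\Lambda^{3/2}\sqrt\theta .
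$$
Let $t$ be the least power of four that is at least $\Lambda+\Lambda^2\eta^2H/\varepsilon^2$. The *levels* are $s=t,4t,16t,\dots$, ending with the first that exceeds $4H$. Write $\eta_s=\eta\sqrt{s/t}$.

*Step 1: sampling the spanner.* Each node sends a Gaussian sketch of $M_\ell$ with $C\Lambda$ rows. Except with negligible probability, the central node learns every $\|M_\ell x_j\|^2$ to within a factor of two.

It defines $p_{\ell j}$ by rounding $2/\theta$ times the estimate up to a multiple of $1/L$ and adding $1/L$. It then increases $p_{\ell1}$ by less than $1$, so that $m_\ell:=\sum_jp_{\ell j}$ is an integer. By (3),
$$
\theta p_{\ell j}\ge\|M_\ell x_j\|^2,\qquad\sum_\ell m_\ell=O(d/\theta+L). \tag{6}
$$

Condition on these weights. Independently for each $\ell$, the central node draws a list $\mathcal I_\ell$ as above, and sends node $\ell$ the sampled $x_j$ and $p_{\ell j}$. The node forms the matrix $V_\ell$ with columns
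$$
v_{\ell j}=M_\ell x_j/\sqrt{\theta p_{\ell j}},\qquad j\in\mathcal I_\ell,
$$
and puts $W_\ell=\sqrt\theta\,V_\ell$.

*Step 2: the replies.* Node $\ell$ sends four independently randomized messages:

- $S_\ell M_\ell$, where $S_\ell$ is a Gaussian sketch with $t$ rows;
- $S'_\ell W_\ell$, where $S'_\ell$ is a Gaussian sketch with $CH$ rows;
- the rows $g_{\ell i}^\top M_\ell$, $i\in[t]$, where the $g_{\ell i}$ are standard Gaussian vectors;
- the counting sketch of $W_\ell$, with $R=2\Gamma$ and $\Phi=O(d+\theta L)$.

By (6), the total expected length of Steps 1 and 2 is
$$
\widetilde O\big(Ldt+H(d/\theta+L)+(d+\theta L)H/\varepsilon^2\big).
$$
Since $t=\widetilde O(1+\theta H/\varepsilon^2)$, this is the stated bound.

*Step 3: candidate approximations.* Fix $z=Xc\in\mathcal Z$, and write $y_\ell=M_\ell z$. Then $\sum_\ell\|y_\ell\|^2\le1$. With $f_j=c_j/\sqrt{p_{\ell j}}$, we have
$$
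y_\ell/\sqrt\theta=\sum_jp_{\ell j}f_jv_{\ell j},\qquad\sum_jp_{\ell j}f_j^2\le1 .
$$
The central node obtains $S_\ell y_\ell$ and $S_\ell V_\ell$ from $S_\ell M_\ell$. It can thus compute the vector $a^s_\ell$ of (5) at every level.

Say that level $s$ *fails* at node $\ell$ if that node's event $\mathcal E'$ holds and $\|y_\ell-W_\ell a_\ell^s\|>\eta_s$. Let $\sigma_\ell$ be the largest failing level, or zero if there is none. These variables are independent. By Lemma 11,
$$
\mathbb Ee^{\sigma_\ell/2}\le1+\sum_se^{-s/2}\le1+2e^{-t/2}\le1+1/L .
$$
Markov's inequality now shows that, except with probability $e^{1-2H}$,
$$
\sum_\ell\sigma_\ell\le4H. \tag{7}
$$

Define $\mathsf n_\ell(a)=\|S'_\ell W_\ell a\|$. Outside an event of negligible probability, three things hold. All the events $\mathcal E'$ occur, (7) holds for every $z\in\mathcal Z$, and $\mathsf n_\ell(a)$ is within a factor of two of $\|W_\ell a\|$ for all candidates $a_\ell^s$ and all differences of candidates belonging to the same $z$ and $\ell$. Condition on such an outcome. In particular, the top level never fails.

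*Step 4: choosing a level.* Let $\widehat s$ be the smallest level such that
$$
\mathsf n_\ell(a_\ell^{\widehat s}-a_\ell^s)\le5\eta_s\quad\text{for all levels }s\ge\widehat s .
$$
No level at or above $s^*=\max\{t,4\sigma_\ell\}$ fails. Hence $s^*$ passes this test, even with $4\eta_s$ in place of $5\eta_s$, and so $\widehat s\le s^*$. Comparing with level $s^*$ gives
$$
\|y_\ell-W_\ell a_\ell^{\widehat s}\|\le12\eta_{s^*}.
$$

Set $a_\ell=a_\ell^{\widehat s}$ if $\mathsf n_\ell(a_\ell^{\widehat s})>50\eta$, and $a_\ell=0$ otherwise. Write $u_\ell=W_\ell a_\ell$ and $r_\ell=y_\ell-u_\ell$. In both cases, $\|r_\ell\|\le C\eta_{s^*}$.

Call node $\ell$ *good* if $\sigma_\ell=0$, and *bad* otherwise. At a good node, $\|r_\ell\|\le C\eta$. Moreover, $\|u_\ell\|\le2\|y_\ell\|$ there, because $a_\ell\ne0$ implies $\|u_\ell\|>25\eta$ and $\|r_\ell\|\le12\eta$. For the bad nodes we use (7). Together, these bounds give
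$$
\sum_{\ell\text{ bad}}\|r_\ell\|^2\le C\eta^2H/t\le\varepsilon^2,\qquad\sum_\ell\|u_\ell\|^2\le6. \tag{8}
$$

*Step 5: estimation.* The vectors $a_\ell$ are independent of the last two replies. By Lemma 8 and (8), the counting sketch gives $\sum_\ell\|u_\ell\|^2$ to within $\varepsilon$, except with probability $2e^{-H}$.

It remains to estimate $\sum_\ell(\|y_\ell\|^2-\|u_\ell\|^2)$. From the third reply, the central node computes
$$
Y_{\ell i}=\langle g_{\ell i},r_\ell\rangle\,\langle g_{\ell i},y_\ell+u_\ell\rangle,
$$
which has mean $\|y_\ell\|^2-\|u_\ell\|^2$. Let $Z_{\ell i}$ be $Y_{\ell i}$ clipped to $[-\tau_\ell,\tau_\ell]$, where
$$
\tau_\ell=C_2\Lambda\eta\big(\eta+\mathsf n_\ell(a_\ell)\big)
$$
and $C_2$ is a large constant. The estimate is $t^{-1}\sum_{\ell,i}Z_{\ell i}$.

We first bound its bias. At a good node, $\|r_\ell\|\,\|y_\ell+u_\ell\|\le C\tau_\ell/(C_2\Lambda)$. A product of two Gaussians has exponential tails, so clipping introduces negligible bias there. At a bad node, the bias is at most $\mathbb E|Y_{\ell i}|\le\|r_\ell\|\,\|y_\ell+u_\ell\|$. By (8) and the Cauchy–Schwarz inequality, these biases sum to at most $4\varepsilon$.

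We next bound the deviation from the mean.

- If $a_\ell\ne0$, then $\tau_\ell\le C\Lambda\eta\|u_\ell\|$. Over these nodes, $\sum_\ell\tau_\ell^2\le C\Lambda^2\eta^2$. Hoeffding's inequality bounds their total deviation by $C\Lambda\eta\sqrt{H/t}$.
- If $a_\ell=0$, then $Z_{\ell i}\in[0,C_2\Lambda\eta^2]$. The total contribution of these nodes has mean at most $1$. Bernstein's inequality bounds its deviation by $C\big(\sqrt{\Lambda\eta^2H/t}+\Lambda\eta^2H/t\big)$.

Each bound is $O(\varepsilon)$ and fails with probability at most $2e^{-H}$. Adding the two estimates and taking a union bound over $\mathcal Z$ proves the proposition. ∎

### E. Proofs of Theorems 4 and 5 and Corollary 6

*Proof of Theorem 4.* Run Algorithm 1 with Proposition 9 or 12, keeping the same $\Lambda$ throughout. The probability that some refinement fails is negligible, so suppose that none does.

An estimate at most $3/8$ implies $\|Mz\|^2\le U(z)/2$. Thus $\|Mz\|^2\le U(z)$ holds throughout, as each refinement requires. If $U(z)$ is halved at every stage, it ends at most $\mu$. Otherwise, at some stage either $U(z)\le\mu$ or $\|Mz\|^2>U(z)/4$, and this remains true afterwards. In all cases, the final value satisfies $U(z)\le4\|Mz\|^2+\mu$. Step 3 of the algorithm then gives (2).

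The expected number of bits sent up to the first failure satisfies the stated bound. Halt the protocol if it exceeds $100$ times this bound. The cost is then bounded on every run, and the failure probability increases by at most $0.01$.

It remains to round the transmitted real numbers. Except with negligible probability, all have magnitude at most $e^\Lambda$. The central node uses them through linear combinations with at most $e^{O(\Lambda)}$ terms and coefficients at most $e^{O(\Lambda)}$. Rounding to $O(\Lambda)$ bits therefore changes every such combination by at most $e^{-10\Lambda}$, simultaneously for all queries.

These changes have negligible effect on the Lipschitz function $\psi$, on the clipped products, and on the objective in (5). In Steps 1 and 4 of Proposition 12, they are absorbed by the added $1/L$ and by the slack in the thresholds. ∎

*Proof of Theorem 5.* For each support of size $k+1$, take a $\gamma$-net of its unit sphere, where $\gamma=\varepsilon\mu/(k+1)$. Let $\mathcal T$ be the union of these nets. Then $h=O(k\log(d/(\varepsilon\mu)))$, and Theorem 4 has the claimed cost.

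The central node chooses any matrix $B'$ that satisfies A1 and (2) in place of $M$. Such a matrix exists, since $M$ is one. On $\mathcal T$, the quantities $\|B'z\|^2+\mu$ and $\|Mz\|^2+\mu$ agree to within a factor $(1+\varepsilon)/(1-\varepsilon)$. By A1, both quadratic forms are $2(k+1)$-Lipschitz on the unit sphere of each support. Hence $B'$ is a $(k,O(\varepsilon),\mu)$-embedding of $M$.

As in the second stage of [1], the central node now applies a Gaussian sketch. By Lemma 1(iii), this gives an embedding $B$ with the stated number of rows. Since $B'$ is known, an unsuccessful draw can be detected and repeated.

Under A2, (1) is a relative-error guarantee. Minimizing $\|B(x,-1)\|^2$ over $k$-sparse $x$ thus gives a $(1+O(\varepsilon))$-solution. Finally, divide $\varepsilon$ by a constant. ∎

*Proof of Corollary 6.* We may take $\varepsilon\le0.01$. Compute a $(k,\varepsilon,\mu)$-embedding $B$ with $k=\min\{d,\lceil\lambda^{-2}\rceil\}$ and $\mu=\lambda^2/2$. We claim that
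$$
\big|\|Bz\|^2-\|Mz\|^2\big|\le\varepsilon\big(\|Mz\|^2+4\lambda^2\|z\|_1^2\big)\quad\text{for all }z. \tag{9}
$$
This is immediate if $k=d$. Otherwise we use the transfer argument of [18]. Each of the two matrices
$$
G=\varepsilon(M^\top M+\mu I)\pm(B^\top B-M^\top M)
$$
defines a form that is nonnegative on $(k+1)$-sparse vectors, and has diagonal entries at most $3\varepsilon$. Let $z'$ be the average of $k+1$ independent vectors, each equal to $\|z\|_1\operatorname{sign}(z_i)e_i$ with probability $|z_i|/\|z\|_1$. Then
$$
0\le\mathbb E\,z'^\top Gz'\le\frac{k\,z^\top Gz+3\varepsilon\|z\|_1^2}{k+1},
$$
which proves (9).

If $\|Be_{d+1}\|^2\le\lambda^2/8$, then (1) gives $\|b\|\le\lambda/2$. In that case zero minimizes $F$, and we return it.

Otherwise $\|b\|\ge\lambda/4$, and every $x$ satisfies
$$
F(x)\ge(\|b\|-\|x\|_1)_+^2+\lambda\|x\|_1\ge\lambda^2/64 .
$$
The ball $\|x\|_1\le1/\lambda$ contains every minimizer of $F$. On this ball, $\lambda^2(1+\|x\|_1)^2\le CF(x)$. By (9), the sketched objective $\|B(x,-1)\|^2+\lambda\|x\|_1$ is within $C\varepsilon F(x)$ of $F(x)$ there. Return its minimizer over the ball, and rescale $\varepsilon$. ∎

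### F. Proof of Theorem 7

#### 1) Selection Problems

Partition the $d$ coordinates into $k$ groups, and call the coordinates of a group its *options*. A *selection* is a binary vector with exactly one $1$ in each group. Any function of the option chosen in one group is a linear function of the selection.

A *selection problem* consists of linear equations with integer coefficients and an objective $\Psi(x)=\|Ex-e\|^2$. The equations and the rows of $[E,e]$ are distributed among the nodes. We require that some selection satisfies the equations, and that $1\le\Psi\le8$ on all such feasible selections. The numbers of rows and the magnitudes of the entries must be at most a fixed polynomial in $dL$.

A construction with fewer than $k$ groups is padded with singleton groups. Unused coordinates are added to a group and excluded by equations.

**Lemma 13.** *Without communication, a selection problem can be converted into a regression instance that satisfies A1 and A2 with $\mu=(dL/\varepsilon)^{-C}$. The support of any $(1+\varepsilon)$-solution is a feasible selection whose objective is at most $1+2\varepsilon$ times the minimum.*

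*Proof.* Let $R$ be a sufficiently large fixed polynomial in $dL/\varepsilon$. Keep the objective rows, and multiply each equation by $R$. Node 1 adds the equations stating that each group sums to one, also multiplied by $R$. It further adds the rows of $R^{-1}I_{d+1}$ to $M$.

Let $\Psi^*$ be the minimum over feasible selections. Then $\mathrm{OPT}\le\Psi^*+(k+1)/R^2\le9$. In a $(1+\varepsilon)$-solution $\widetilde x$, every equation therefore holds to within $5/R$.

In particular, every group contains a nonzero entry. By $k$-sparsity, it contains exactly one. The indicator $x$ of the support is thus a selection, and $\|x-\widetilde x\|_\infty\le5/R$. For large $R$, the residuals of the equations at $x$ are integers of magnitude less than one, so they vanish. Also,
$$
\Psi(x)\le\Psi(\widetilde x)+\mathrm{poly}(dL)/R\le(1+2\varepsilon)\Psi^* .
$$
Dividing all rows by a further fixed polynomial gives A1. The identity rows give A2. ∎

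#### 2) Proof of Part (i)

Choose a multiple $K$ of six with $K=\Theta(k)$ and $2K+1\le k$. For large $K$, there is a binary linear code of length $K$ and distance at least $\delta_0K$, defined by $K/2$ parity checks of weight six [26]. Here $\delta_0>0$ is absolute. The code has dimension at least $K/2$, so there is a set $I$ of $K/2$ positions on which every pattern extends to a codeword.

Put $J=\lfloor(\delta_0/(2\varepsilon))^2\rfloor\ge4$ and $m=\lfloor d/2\rfloor$. Alice and Bob hold an instance of Lemma 3(i) of length
$$
N=mJK/2=\Omega(dk/\varepsilon^2).
$$
They split their strings into patterns on $I$, indexed by $(i,j)\in[m]\times[J]$. They extend these patterns to codewords $X_{ij}$ and $Y_{ij}$.

One group selects $i\in[m]$. For each $l\in[K]$, a group selects $(j_l,\alpha_l,\beta_l)\in[J]\times\{0,1\}^2$. Node 1 holds equations requiring that

- all the $j_l$ have a common value $j$;
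- $\alpha$ and $\beta$ are codewords;
- $\sum_{l\in I}\alpha_l\beta_l=1$.

A parity check is enforced by equating the sum of its six bits to the option of an extra group with options $\{0,2,4,6\}$. This uses $2K+1$ groups and $m+4JK+4K$ coordinates, which leaves room for padding. Feasible selections exist, and the equations do not depend on the inputs.

For each $(j',l)\in[J]\times[K]$, Alice supplies an objective row whose value at a selection is
$$
\frac1{\sqrt K}\left(\frac{(-1)^{X_{ij'}(l)}}{\sqrt J}-\mathbf 1\{j_l=j'\}(-1)^{\alpha_l}\right).
$$
Bob supplies the corresponding rows for $Y$ and $\beta$. Expanding the squares gives, on feasible selections,
$$
\Psi=4-\frac4{\sqrt J}+\frac4{K\sqrt J}\big(\operatorname{dist}(\alpha,X_{ij})+\operatorname{dist}(\beta,Y_{ij})\big)\in[2,6],
$$
where $\operatorname{dist}$ is Hamming distance.

Suppose that the inputs have one common element. Then some feasible selection makes both distances zero. A nonzero distance raises $\Psi$ by at least $4\delta_0/\sqrt J\ge8\varepsilon>2\varepsilon\Psi^*$. By Lemma 13, a $(1+\varepsilon)$-solution has both distances zero, and so names the common element. The players can check a named element with $O(\log d)$ bits.

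Give Alice's rows to node 1 and Bob's rows to any node $\ell\ge2$. The remaining nodes hold zero. Bob simulates node $\ell$, and Alice simulates everyone else. Lemma 3(i) gives the bound $\Omega(dk/\varepsilon^2)$.

For the term $L$, let node 1 hold a selection problem with one two-option group and constant objective. Let all other nodes hold zero. Suppose that some node $\ell\ge2$ is never called on with probability greater than $1/2$. Give that node an equation forcing one option or the other. On the event that it is not called on, the output is the same in both cases. One of the two inputs therefore has error probability above $1/4$, a contradiction. Hence the cost is $\Omega(L)$. ∎

#### 3) Proof of Part (ii)

The term $dk/\varepsilon^2$ follows from part (i).

*The term $Ld$.* Let node $\ell$ hold a subset of $[m]$, where $m=\lfloor d/2\rfloor$. Use one group with options $[m]\cup\{*\}$. Each node imposes $x_i=0$ for the elements $i\in[m]$ missing from its subset. The objective is $1+x_*^2$. By Lemma 13, a $(1+\varepsilon)$-solution selects $*$ exactly when the subsets have no common element.

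Truncating long runs converts expected length to worst-case length with bounded error. Newman's theorem [27] removes shared randomness at a cost of $O(L\log(dL))$ bits. Lemma 3(ii) then gives $\Omega(Ld)$, unless $L=O(\log d)$ or $d=O(\log L)$. In those cases, part (i) already gives $\widetilde\Omega(Ld)$.

*The term $dk\sqrt L$.* Set
$$
g=\min\{\lfloor\sqrt{L-1}\rfloor,\lfloor k/3\rfloor\},\qquad p=\lfloor k/(3g)\rfloor,\qquad K=gp,\qquad m=\lfloor d/(6K)\rfloor .
$$
Then $K=\Theta(k)$. It suffices to prove the bound $\Omega(dkg)$, because $dk\sqrt L=O(Ld)$ when $g=\lfloor k/3\rfloor$.

A *candidate* is a triple $\omega=(i,a,\rho)\in[m]\times[g]\times[p]$, and $a$ is its *class*. Node 1 knows a string $Y_\omega\in\{0,1\}^K$ for every candidate. Label $g^2$ other nodes by pairs $(a,j)\in[g]^2$, and let the rest hold zero. Node $(a,j)$ knows a string $X^j_\omega\in\{0,1\}^K$ for each candidate of class $a$. It also knows $Y_\omega$ for every candidate *not* of class $a$. We promise that
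$$
\sum_{\omega,j}\langle X^j_\omega,Y_\omega\rangle\in\{0,1\}. \tag{10}
$$

There are three kinds of groups:

- one group selects a candidate $\omega=(i,a,\rho)$;
- for each $l\in[K]$, a group selects $(i_l,y_l)\in[m]\times\{0,1\}$;
- for each $(j,r)\in[g]\times[p]$, a group selects $(a_{jr},v_{jr},\phi_{jr})\in[g]\times\{0,\dots,K\}\times\{0,1\}$.

These $2K+1\le k$ groups use $3mK+2Kg(K+1)$ coordinates. They fit, together with the padding, because $d\ge Ck^3$.

Node 1 imposes
$$
i_l=i,\qquad y_l=Y_\omega(l),\qquad a_{jr}=a,\qquad\phi_{jr}=\mathbf 1\{r=\rho\}.
$$
For every $r\in[p]$, node $(a',j)$ imposes
$$
\sum_{l=1}^Ky_l\,X^j_{(i_l,a',r)}(l)-\mathbf 1\{a\ne a'\}\big\langle X^j_{(i,a',r)},Y_\omega\big\rangle=\mathbf 1\{a_{jr}=a'\}\,v_{jr}. \tag{11}
$$
Each term of (11) depends on the option of one group, through a function known to that node. So (11) is a linear equation that the node can form.

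Given the equations of node 1, (11) reads $0=0$ if $a\ne a'$. If $a=a'$, it reads $v_{jr}=\langle X^j_{(i,a,r)},Y_\omega\rangle$. Every candidate therefore extends to exactly one feasible selection. Node 1 holds the publicly known objective
$$
\Psi=1+\Big(1-\sum_{j,r}\phi_{jr}v_{jr}\Big)^2 .
$$
At the selection belonging to $\omega$, its value is $2-\sum_j\langle X^j_\omega,Y_\omega\rangle\in\{1,2\}$. By Lemma 13, a $(1+\varepsilon)$-solution determines the sum in (10).

We now give one input distribution under which all $g^2$ links are expensive. The bits of the $Y_\omega$ are independent and equal $1$ with probability $1/4$. Given these, the bits of the $X_\omega^j$ are independent. Such a bit is zero where $Y_\omega$ is one, and otherwise equals $1$ with probability $1/3$.

Fix $(a,j)$. Over the candidates of class $a$, the pairs $(X_\omega^j,Y_\omega)$ have joint law $\zeta^{mpK}$. Use them as the inputs of Alice and Bob in Lemma 3(i). The players draw the $Y_\omega$ of the other classes publicly. Bob then knows every $Y_\omega$, and he draws the $X$-strings of all other nodes by the rule above. These strings contribute zero to (10).

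Alice can simulate node $(a,j)$, and Bob can simulate the rest of the network. They solve every promised disjointness instance using only the traffic on this link and one output bit. Under our distribution, the link therefore carries $\Omega(mpK)$ bits in expectation. Summing over the links gives
$$
\Omega(g^2mpK)=\Omega(mK\cdot Kg)=\Omega(dkg). \qquad∎
$$

#### 4) Proof of Part (iii)

Use the disjointness instances from part (i), in which $b$ does not depend on the inputs. In one round, the players exchange only the message of node $\ell$ and the final check. Hence, for each $\ell\ge2$, some choice of Bob's rows makes the expected length of that message $\Omega(dk/\varepsilon^2)$.

Give every node $\ell\ge2$ such rows simultaneously. The common scaling in Lemma 13 can be chosen so that this input also satisfies A1. The identity rows at node 1 give A2. Each message depends only on the sender's input, $b$ and the randomness, so the total expected length is $\Omega(Ldk/\varepsilon^2)$. ∎

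## IV. Conclusion

For polynomially conditioned sparse regression in high dimension, the price of distributing the rows depends on the available feedback. At fixed accuracy, and up to logarithmic factors, the communication complexity is $Ldk$ in one round, $dk\sqrt L+Ld$ with private links, and $dk+L$ with broadcast. The first and last bounds are also tight in $\varepsilon$. The broadcast protocol removes the heterogeneity factor from distributed LASSO sketching.

Three questions remain open: the dependence on $\varepsilon$ of the square-root term, the number of rounds needed to attain these costs, and whether the LASSO sketch of Corollary 6 can be built at the same cost in polynomial time.

## Appendix: Proof of Lemma 10

We use the following form of Talagrand's inequality [28]. Let $Y$ be the supremum, over a separable class of functions $\varphi$, of the centered sum of $\varphi$ at $m$ i.i.d. points. If $|\varphi|\le\beta$ and $m\operatorname{Var}\varphi\le\sigma^2$ throughout the class, then
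$$
\mathbb P\big(Y>C(\mathbb EY+\sigma\sqrt x+\beta x)\big)\le e^{-x}. \tag{12}
$$

*Step 1: the event $\mathcal E$.* For $\tau\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal U_\tau$ be the set of sums of at most $\tau^{-2}$ vectors of the form $\pm\tau v_j$. It has at most $(2N+1)^{1/\tau^2}\le e^{\Lambda/\tau^2}$ elements.

For every $u$ in the unit ball, some $u'\in\mathcal U_\tau$ satisfies
$$
|\langle u-u',v_j\rangle|\le\tau\quad\text{for all }j. \tag{13}
$$
To see this, start from $u'=0$ and add $\pm\tau v_j$ whenever index $j$ violates (13). Each addition lowers $\|u-u'\|^2$ by more than $\tau^2$.

Write $p(I)=\sum_{j\in I}p_j$. Let $\mathcal E$ be the following event: for every $\tau$ and every $u'\in\mathcal U_\tau$, if the set $I=\{j:|\langle u',v_j\rangle|>2\tau\}$ has $p(I)\ge16\Lambda/\tau^2$, then it contains at least $\tau^{-2}$ sampled indices. The number of sampled indices in $I$ is binomial with mean $p(I)$. The Chernoff bound gives
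$$
\mathbb P(\mathcal E^c)\le\sum_\tau e^{\Lambda/\tau^2}e^{-2\Lambda/\tau^2}\le2e^{-\Lambda}.
$$

*Step 2: two tail bounds.* Let $\chi$ denote clipping to $[-3/\sqrt s,3/\sqrt s]$, and define
$$
Y=\sup_{\|u\|\le1}\Big(\sum_jp_jf_j^s\chi(\langle u,v_j\rangle)-\sum_{j\in\mathcal I}f_j^s\chi(\langle u,v_j\rangle)\Big).
$$
Attach an independent random sign $\epsilon_j$ to each entry of $\mathcal I$. Symmetrization and the contraction principle [29] give
$$
\mathbb EY\le2\,\mathbb E\Big\|\sum_{j\in\mathcal I}\epsilon_jf_j^sv_j\Big\|\le2\Big(\sum_jp_jf_j^2\Big)^{1/2}\le2 .
$$
Apply (12) with $\beta=3/s$, $\sigma^2=9/s$ and $x=2s$. It shows that $Y\le C$ except with probability $e^{-2s}$.

Similarly, $\|f^s_{\mathcal I}\|^2$ is a sum of independent terms in $[0,1/s]$, with mean at most $1$. It is at most $C$ except with probability $e^{-2s}$. Assume from now on that these two bounds and $\mathcal E$ hold.

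*Step 3: duality.* Put $r=y-Vf^s_{\mathcal I}$, and let $\mathcal B$ be the Euclidean unit ball. We must show that $r\in\Gamma(\mathcal B+V\mathcal D_s)$. By convex separation, it suffices to prove $\langle u,r\rangle\le\Gamma$ whenever
$$
\|u\|+\max_{\Delta\in\mathcal D_s}\langle V^\top u,\Delta\rangle\le1 .
$$

Fix such a $u$, and write $\phi_j=\langle u,v_j\rangle$. The set $\mathcal D_s$ contains every $s$-sparse unit vector. Hence any $s$ or fewer of the sampled values $\phi_j^2$ sum to at most $1$. For each $\tau\in\{1,\frac12,\dots,s^{-1/2}\}$, it follows that fewer than $\tau^{-2}$ sampled indices have $|\phi_j|>\tau$.

Choose $u'$ as in (13). The associated set $I$ satisfies
$$
\{j:|\phi_j|>3\tau\}\subseteq I\subseteq\{j:|\phi_j|>\tau\}.
$$
On $\mathcal E$, this forces $p\{j:|\phi_j|>3\tau\}\le16\Lambda/\tau^2$. Summing over the ranges $3\tau<|\phi_j|\le6\tau$ gives
$$
\sum_jp_j\phi_j^2\,\mathbf 1\{|\phi_j|>3/\sqrt s\}\le576\Lambda(1+\log_4s)\le C\Lambda^2. \tag{14}
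$$

*Step 4: combining the bounds.* Let $\phi'_j=\phi_j-\chi(\phi_j)$. Then
$$
\langle u,r\rangle\le Y+\sum_jp_jf_j\phi_j'+\sum_jp_j(f_j-f_j^s)\chi(\phi_j)-\sum_{j\in\mathcal I}f_j^s\phi_j' .
$$
The first sum is at most $C\Lambda$, by (14) and the Cauchy–Schwarz inequality. The second is at most $3$, since $|f_j-f_j^s|\le\sqrt s\,f_j^2$.

The third sum has fewer than $s$ nonzero terms. Over those terms, the squares of the $\phi_j'$ sum to at most $1$, and so do the squares of the $f_j^s$. Its magnitude is therefore at most $1$. Thus $\langle u,r\rangle\le C\Lambda$, which proves (4). ∎
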